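# EPMC: Exact-Pivot Monte Carlo for Derivative Pricing without Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence regions for Monte Carlo (MC) prices, and shrinkage of those prices toward neural predictions, are usually justified by a Gaussian error law that holds only in the limit. We propose *Exact-Pivot Monte Carlo* (EPMC), a sequential method whose standardized error has **exactly** a multivariate Student distribution, at every budget and under every distribution in the model.

Our first result concerns any bounded parameter that has a uniformly asymptotically normal estimator, with a uniformly bounded, nondegenerate and consistently estimable covariance. Such an estimator can always be made exactly pivotal. With probability tending to one, this takes only $\lceil\sqrt n\rceil$ paths beyond the original $n$.

For payoffs in a known bounded set, we also control the expected number of paths. We prove a finite-sample bound whose leading term is the cost of plain MC, and lower bounds for both of its terms. Expected first-order efficiency extends to $C^s$ functions of bounded means when $s>2$, whereas uniformly bounded expected cost can be impossible when $s<2$. As a consequence, shrinkage of three or more prices toward any independent prediction strictly dominates the EPMC estimate in Mahalanobis risk, with no remainder term. All costs count simulated paths and not arithmetic.

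## 1 Introduction

A Monte Carlo price is useful to the extent that its error is understood. The error law determines confidence regions, simulation budgets, and the weight that simulation should receive when it is combined with another pricing method. A recent example is Neural-Informed Shrinkage Estimation (NISE; Anonymous, 2027), which shrinks a vector of $J$ MC prices toward the output of a neural PDE solver. If the MC error is Gaussian with known covariance and $J\ge3$, shrinkage improves on MC however inaccurate the solver is.

However, payoffs are skewed and their covariance is usually unknown. Without Gaussianity, the NISE analysis still requires the exact covariance, and its risk bound acquires a positive remainder of order $n^{-1/4}$ at budget $n$. The same difficulty affects other procedures built on the central limit theorem, since each needs its own account of the approximation error.

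A natural response is to sharpen these accounts. We instead change the simulation so that there is no approximation error. Stein (1945) showed that two-stage sampling gives an exact Student error of prescribed scale for Gaussian data with unknown variance. We obtain this conclusion nonparametrically, while retaining first-order efficiency. Our main **contributions** are as follows.

- *Exactness from Asymptotic Normality.* A uniformly asymptotically normal estimator of a bounded parameter, with a uniformly bounded, nondegenerate and estimable covariance, can be made exactly pivotal. With probability tending to one, neither the estimate nor the path count changes at first order (Theorem 1).
- *Finite-Sample Path Bounds.* For payoffs in a known bounded set, an exact Student error of prescribed scale costs at most $(1+\varepsilon)$ times the plain MC budget in expectation, plus a term nearly linear in the standardized payoff range. Both terms are necessary, up to factors in the second that depend on $\varepsilon$, the dimension, the degrees of freedom and logarithms (Theorem 2).
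- *A Smoothness Threshold.* For $C^s$ functions of bounded means, exactness has no first-order expected cost when $s>2$ (Theorem 3). When $s<2$, it can be impossible at any uniformly bounded expected cost (Proposition 1).
- *Shrinkage without a Remainder.* In these settings, with $J\ge3$ and more than two degrees of freedom, the unchanged NISE formula strictly dominates the EPMC estimate for every independent prediction (Corollary 1).

## 2 Related Work

**Finite-sample inference for means.** Stein (1945) obtained an exact pivot under Gaussianity, and Chow & Robbins (1965) obtained nonparametric intervals with asymptotic coverage. Without restrictions on the tails, nontrivial inference is impossible (Bahadur & Savage, 1956). Conservative intervals with efficient limiting width exist for bounded data (Romano & Wolf, 2000; Martinez-Taboada & Ramdas, 2026) and for sub-Gaussian data (Ramdas & Martinez-Taboada, 2026). They control coverage but do not determine the error law. Huber (2017) gives a scalar estimator with a known relative-error law, which we discuss in Appendix A.

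**Exact simulation.** Bernoulli factories turn coins of unknown bias into coins of another bias (Keane & O'Brien, 1994). Their running time is tied to the smoothness of the transformation (Nacu & Peres, 2005; Holtz et al., 2011). Poisson products support exact rejection sampling (Beskos et al., 2006), and randomized telescoping sums remove bias (Rhee & Glynn, 2015; Blanchet & Glynn, 2015). We use all three ideas.

**Stein shrinkage.** The Gaussian theory is due to James & Stein (1961) and Baranchik (1970), and Strawderman (1974) treats Gaussian scale mixtures. Fathi et al. (2022) analyze other distributions through Stein kernels and zero biasing. We put the MC error exactly into the scale-mixture class.

## 3 Problem Setup and Preliminaries

Simulated paths produce i.i.d. observations $Y_1,Y_2,\dots$ with an unknown law $P$ in a known family $\mathcal P$. We estimate $\theta=\theta(P)\in\mathbb R^J$. In the basic pricing problem, $Y$ is the vector of discounted payoffs, $\theta=\mathbb E_PY$, and $\Sigma_Y=\operatorname{Cov}_P(Y)$. The number of underlying assets plays no role.

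**Sequential algorithms.** An algorithm reads paths one at a time, may use independent randomness, and stops after an almost surely finite number $N$ of paths. Its cost is $N$. We allow exact real arithmetic and sampling from known densities without charge.

**Exact pivots.** Let $t_\nu$ be the law of $\xi/\sqrt T$, where $\xi\sim\mathcal N(0,I_J)$ and $T\sim\chi^2_\nu/\nu$ are independent and $\nu\ge1$.

**Definition 1.** An algorithm returning an estimate $Z$ and a positive definite matrix $S$ is *exact with $\nu$ degrees of freedom* if, for every $P\in\mathcal P$,
$$S^{-1/2}(Z-\theta(P))\sim t_\nu,\qquad\text{independently of }S. \tag{1}$$

Write $L_S(\delta,\theta)=(\delta-\theta)^\top S^{-1}(\delta-\theta)$. Under (1), $L_S(Z,\theta)/J$ has the $F_{J,\nu}$ distribution, so confidence ellipsoids have exactly their nominal coverage at every level. If $\nu>2$, then $Z$ is unbiased with covariance $\frac{\nu}{\nu-2}\mathbb ES$ whenever $\mathbb ES$ is finite.

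## 4 EPMC: Exact-Pivot Monte Carlo

### 4.1 Exact-pivot estimator

Let $p_P$ be the desired output density. Suppose that a cheap sampler either returns a point or declines, and that its output sub-density satisfies $q_P\le p_P$ everywhere, for every $P$. The residual
$$\rho_P=p_P-q_P \tag{2}$$
has total mass equal to the probability of declining. Drawing from the normalized residual after a decline therefore produces exactly $p_P$.

**Algorithm 1** EPMC

**Require:** a cheap sampler; a proposal density $r_P$ that can be sampled; a constant $\beta$ with $\rho_P\le\beta r_P$.

1. Run the cheap sampler. If it returns a point, **return** that point.
2. Using fresh paths, draw $Z\sim r_P$.
3. Using fresh paths, toss a coin with success probability $\rho_P(Z)/(\beta r_P(Z))$.
4. On success **return** $Z$. Otherwise go to step 2.

The loop is entered with probability $\int\rho_P$, and each round succeeds with probability $\beta^{-1}\int\rho_P$. Hence, if $\int\rho_P>0$,
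$$\mathbb E[\text{number of rounds}]=\beta. \tag{3}$$

The work lies in securing $q_P\le p_P$ without wasting paths, and in tossing the coin without knowing $P$.

### 4.2 Exactness under uniform asymptotic normality

**Assumption 1.** *There are a known $B\ge1$ and matrices $V(P)$ with $\|\theta(P)\|\le B$ and $B^{-1}I\preceq V(P)\preceq BI$ on $\mathcal P$. There are statistics $\hat\theta_n,\hat V_n$ of $n$ paths such that, uniformly over $\mathcal P$:*

- *the bounded-Lipschitz distance between the law of $\sqrt n(\hat\theta_n-\theta)$ and $\mathcal N(0,V(P))$ tends to zero;*
- *$\hat V_n-V(P)\to0$ in probability.*

The sample mean and sample covariance satisfy this assumption on
$$\mathcal P_3=\{P:\ \mathbb E_P\|Y\|^3\le B,\ \Sigma_Y\succeq B^{-1}I\}, \tag{4}$$
which is the moment setting of NISE with known bounds. In general, $\theta$ need not be a mean.

**Theorem 1.** *Under Assumption 1, there are $\nu_n\ge3$ with $\nu_n\to\infty$, and algorithms returning $(Z_n,S_n)$ after $N_n$ paths, with the following properties.*

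*(a) For every $n$, the algorithm is exact with $\nu_n$ degrees of freedom.*

*(b) Uniformly over $\mathcal P$, $\Pr(N_n=n+\lceil\sqrt n\rceil)\to1$ and $nS_n-V(P)\to0$ in probability.*

*(c) Uniformly over $\mathcal P$, $\sqrt n(Z_n-\hat\theta_n)\to0$ in probability, where $\hat\theta_n$ uses the $n$ paths that follow a pilot of size $\lceil\sqrt n\rceil$.*

The convergence requirements in Assumption 1 are also necessary. Indeed, stopping algorithms with properties (a) and (b) at time $n+\lceil\sqrt n\rceil$ yields fixed-sample statistics that meet them. The proof of Theorem 1 is in Appendix B.2.

### 4.3 Finite-sample guarantee for bounded payoffs

Theorem 1 says nothing about the cost of the rare correction. For bounded payoffs, we can control its expectation.

**Theorem 2.** *Let $\mathcal P$ consist of all laws on a known bounded Borel set $K\subset\mathbb R^J$, and let $\theta=\mathbb E_PY$. Fix a positive definite $\Sigma$, $\nu\ge1$ and $\varepsilon\in(0,1]$. Put*
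$$v(P)=\lambda_{\max}(\Sigma^{-1/2}\Sigma_Y\Sigma^{-1/2}),\qquad D_0=\operatorname{diam}(\Sigma^{-1/2}K),$$
$$D=\max(2,D_0),\qquad \ell=(J+\nu)\log\frac{2(J+\nu)D}{\varepsilon}.$$
*There is an exact algorithm with $\nu$ degrees of freedom and $S=\Sigma$ such that, for every $P$,*
$$\mathbb E_PN\le(1+\varepsilon)\,v(P)+C\,\frac{\ell^{3/2}D}{\sqrt\varepsilon}, \tag{5}$$
*where $C$ is an absolute constant. Conversely, every exact algorithm with these $\nu$ and $S$ satisfies, for every $P$,*
$$\mathbb E_PN\ge\max\Big\{\frac{\nu+J}{\nu+J+2}\,v(P),\ \frac{D_0}{2\pi}\Big\}. \tag{6}$$

The two terms of (5) have different roles.

- **(i) Variance.** Up to rounding, $v(P)$ is the smallest budget at which plain MC has covariance at most $\Sigma$. EPMC adapts to this budget without knowing $\Sigma_Y$.
- **(ii) Range.** For $\Sigma=\Sigma_Y/n$, we have $v(P)=n$ and $D_0=d_*\sqrt n$, where $d_*=\operatorname{diam}(\Sigma_Y^{-1/2}K)$. The overhead can be made $o(n)$ once $n\gg d_*^2(J+\nu)^3$, up to logarithms. If also $J+\nu\to\infty$, the two bounds agree to first order.

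### 4.4 Nonlinear functions of prices

For $2<s\le3$, a $C^s$ function is one whose second derivative is Hölder continuous of order $s-2$.

**Theorem 3.** *Let $\mathcal P$ consist of all laws on a known compact convex set $K\subset\mathbb R^r$. Let $\theta=G(\mathbb E_PY)$, where the known map $G$ is $C^s$ near $K$ for some $s\in(2,3]$. Write*
$$V(P)=DG(\mathbb E_PY)\,\Sigma_Y\,DG(\mathbb E_PY)^\top.$$
*For every $n\ge8$ there is an exact algorithm with $\lceil\log n\rceil$ degrees of freedom. As $n\to\infty$, these algorithms satisfy, uniformly over $\mathcal P$,*
$$\mathbb E_PN_n\le(1+o(1))n,\qquad \mathbb E_P\|nS_n-V(P)\|\to0,\qquad n\operatorname{Cov}_P(Z_n)-V(P)\to0.$$

The matrix $V(P)$ is the limiting covariance of the plug-in estimator. When $G$ is the identity, EPMC therefore matches plain MC to first order in both covariance and expected cost.

### 4.5 Limits of exactness

**Proposition 1.**

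*(a) The Student law in Theorem 1 cannot be replaced by the Gaussian. For Bernoulli payoffs with mean $p\in[1/4,3/4]$, no sequence of algorithms satisfies, for all $p$, both $Z_n\mid S_n\sim\mathcal N(p,S_n)$ and $(nS_n,N_n/n)\to(p(1-p),1)$ in probability.*

*(b) In the same model, no exact algorithm has $N$ bounded by a constant.*

*(c) Every exact algorithm for the mean on $\mathcal P_3$ has $\mathbb E_PN=\infty$ at each $P$ that satisfies both constraints in (4) strictly.*

*(d) Let $Y$ be Bernoulli with mean $p\in[0,1]$, and let $\theta=G(p)$ with $G$ real and bounded. If an exact algorithm has $\sup_p\mathbb E_pN<\infty$, then $G$ has a locally Lipschitz derivative on $(0,1)$.*

Part (c) explains why Theorem 1 controls cost only in probability. Part (d), applied to $G(p)=|p-1/2|^s$, shows that Theorem 3 fails for every $s<2$.

## 5 Consequences for Pricing

### 5.1 Strict dominance without Gaussianity

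**Corollary 1.** *Let $(Z,S)$ be exact with $\nu>2$, let $J\ge3$, and let the prediction $\tilde\theta$ be independent of $(Z,S)$. Define*
$$\delta=\tilde\theta+\Big(1-\frac{J-2}{L_S(Z,\tilde\theta)}\Big)_+(Z-\tilde\theta).$$
*Then, for every $P\in\mathcal P$,*
$$\mathbb E\big[L_S(\delta,\theta)-L_S(Z,\theta)\mid S,\tilde\theta\big]\le-\frac{(J-2)^2}{L_S(\tilde\theta,\theta)+J}<0.$$

Given $S$, the covariance of $Z$ is proportional to $S$, so $L_S$ is its Mahalanobis loss up to a constant factor. The comparison is with the EPMC estimate. We do not claim finite-sample dominance over the plain sample mean.

### 5.2 Options and credit derivatives

**Options.** Puts and digitals have bounded payoffs, and calls with known forwards reduce to puts by parity. Theorems 2 and 3 therefore apply to such contracts under any dynamics that can be simulated. If the dynamics are discretized, $\theta$ is the price in the discretized model.

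**Credit derivatives and quoted quantities.** Fixed-coupon CDS cash flows are bounded. Par spreads and implied volatilities are smooth functions of bounded means on compact regions that avoid zero annuities and the no-arbitrage boundaries. If the means are known to lie in such a region, Theorem 3 applies to any smooth extension of the quoting map.

## 6 Conclusion

We have shown that, under Assumption 1, an asymptotic Gaussian approximation can be replaced by an exact Student law without changing the typical path count at first order. For bounded payoffs and their $C^s$ functions with $s>2$, the expected path count is also preserved at first order.

These are sample-complexity results. We give no experiments and no bound on the arithmetic of the correction step, which may be very large. The optimal dependence on $J$ in (5) and the endpoint $s=2$ remain open.

## References

Anonymous. NISE: Neural-informed shrinkage estimation for high-dimensional derivative pricing under financial models. Submitted to ICLR, 2027.

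R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

A. J. Baranchik. A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.*, 1970.

A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.

J. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

Y. S. Chow and H. Robbins. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.*, 1965.

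L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

M. Fathi, L. Goldstein, G. Reinert, and A. Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.*, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

O. Holtz, F. Nazarov, and Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.

M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 2017. arXiv:1309.5413.

W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.

Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.

M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

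D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.

C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.*, 1945.

W. E. Strawderman. Minimax estimation of location parameters for certain spherically symmetric distributions. *J. Multivariate Anal.*, 1974.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

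## A Discussions on Relevant References

**Huber (2017).** This is the closest earlier result. For a scalar payoff in $[0,1]$ with mean $\theta>0$, Huber's estimator has a known relative-error law. It uses $k/\theta$ paths on average and has variance $\theta^2/(k-2)$. Its product of variance and cost therefore tends to $\theta$, which can exceed $\operatorname{Var}(Y)$ by an arbitrary factor. Theorem 3 attains $\operatorname{Var}(Y)$ and also covers vectors and nonlinear parameters.

**Lou et al. (2024); Chen et al. (2026).** The first work converts statistical models approximately by truncating signed kernels, and Lemma 4 follows that general strategy. The second samples accurately from log-concave laws using stochastic gradients. Applied to $\mathcal N(\theta,I)$, it gives total-variation approximations at a cost governed by the norm of $Y-\theta$. Our output is exact, and the leading cost is the largest covariance eigenvalue.

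**Li & Liu (2026).** This work reproduces one experiment exactly by sampling sequentially from another, and measures cost through ratios of information. Our problem is to find a location family that can be reproduced over a whole nonparametric model at the cost of ordinary estimation. Proposition 1(a) shows that the Gaussian family does not qualify.

## B Main Theoretical Results

**Notation.** Vector norms are Euclidean and matrix norms are operator norms. We write $f$ for the $t_\nu$ density, $\varphi_\tau$ for the $\mathcal N(0,I/\tau)$ density, and $\varphi=\varphi_1$. Constants are absolute in Lemmas 2–4 and Appendix B.3. Elsewhere they may depend on the model, but not on $P$ or $n$. Costs of repeated calls are added using Wald's identity.

We use the following form of the matrix Bernstein inequality (Tropp, 2012). If $W$ is a sum of independent positive semidefinite $J\times J$ matrices, each of norm at most $b$, then
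$$\Pr(\|W-\mathbb EW\|>t)\le2J\exp\Big(-\frac{t^2}{2b(\|\mathbb EW\|+t)}\Big). \tag{7}$$
By binomial approximation, (7) also holds for a Poisson number of i.i.d. terms.

### B.1 Supporting Lemmas

Call $F:\mathcal P\to\mathbb R$ *estimable* if some sequence of fixed-sample statistics converges to $F(P)$ in probability, uniformly in $P$. This class is closed under Lipschitz maps of finitely many members. It contains the expectation of every bounded statistic of finitely many paths. The first lemma is the argument of Keane & O'Brien (1994), carried out in a general model.

**Lemma 1** (Coins for estimable functionals). *If $F$ is estimable and takes values in $[a,1-a]$ for some $a>0$, then an algorithm can toss a coin with success probability $F(P)$.*

*Proof.* We may assume $a\le1/8$. Choose a fixed-sample statistic $\hat F$ with $\Pr(|\hat F-F|>1/8)\le a$ for all $P$. Set $H_0(P)=\Pr(\hat F\ge1/2)$ and $F_1=(4F-H_0)/3$.

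If $F<3/8$, then $H_0\le a$, so $a\le F_1\le1/2$. The case $F>5/8$ is symmetric. In the remaining case, $1/6\le F_1\le5/6$. Thus $F_1$ is estimable with values in $[a,1-a]$.

Iterating gives $F=\sum_{j\ge0}\frac14(\frac34)^jH_j$, where each $H_j$ is the probability of an event determined by finitely many paths. Draw $j$ with these weights and test that event. □

For the next three lemmas, $\mathcal P$ consists of all laws on $K$. Say that $F$ has *order* $L$ if there are known kernels $\psi_j$ with
$$F(P)=\sum_{j\ge0}\mathbb E_P\psi_j(Y_1,\dots,Y_j),\qquad\sum_j2^j\|\psi_j\|_\infty\le e^L.$$
The weighted sum is subadditive. It is also submultiplicative, since factors can be evaluated on disjoint paths. Suppose that $\|y\|\le D$ on $K$. The identity $\|z-\theta\|^2=\mathbb E[(z-Y_1)\cdot(z-Y_2)]$ then shows that
$$P\mapsto\exp(\pm\tau\|z-\theta\|^2/2)\quad\text{has order }2\tau(\|z\|+D)^2. \tag{8}$$

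**Lemma 2** (Coins at polynomial cost). *If $F$ has order $L\ge1$ and takes values in $[1/4,3/4]$, then an $F(P)$-coin can be tossed with at most $CL^4$ expected paths.*

*Proof.* Choose $1\le d\le CL$ with $\sum_{j>d}j\|\psi_j\|_\infty\le1/16$. Select $j>d$ with probability $16\|\psi_j\|_\infty$ and evaluate $\psi_j/(16\|\psi_j\|_\infty)$, returning zero if no index is selected. This estimates the tail of the series without bias. It is bounded by $1/16$ and has expected cost at most one. The remaining part $\Psi$ of the series takes values in $[3/16,13/16]$.

Let $\mathcal V$ be the space of functionals $P\mapsto\mathbb E_P\psi(Y_1,\dots,Y_d)$ with $\psi$ bounded, equipped with the supremum norm over $P$. It contains $\Psi$. Let $\hat P_M$ be the empirical law of $M$ paths. The operator $\mathcal B\Phi(P)=\mathbb E_P\Phi(\hat P_M)$ maps $\mathcal V$ to itself. We claim that
$$\|\mathcal B\Phi-\Phi\|\le8d^4\|\Phi\|/M. \tag{9}$$

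Markov's polynomial inequality states that a polynomial of degree at most $d$ on $[0,1]$ has derivative bounded by $2d^2$ times its supremum. So the derivative of $\Phi$ at $P$ in a direction $Q-P$ is at most $2d^2\|\Phi\|$. By linearity, its derivative in any direction $Q-Q'$ is at most $4d^2\|\Phi\|$. This derivative again belongs to $\mathcal V$, so the second derivative is at most $16d^4\|\Phi\|$.

Now pass from $P$ to $\hat P_M$ through the probability measures
$$P_i=P+\frac1M\sum_{k\le i}(\delta_{Y_k}-P).$$
At each step, the linear Taylor term has conditional mean zero and the remainder is at most $8d^4\|\Phi\|/M^2$. Summing proves (9).

Take $M=128d^4$. The series $\Psi^*=\sum_{j\ge0}(I-\mathcal B)^j\Psi$ converges uniformly, and
$$\|\Psi^*-\Psi\|\le1/15,\qquad\mathbb E_P\Psi^*(\hat P_M)=\Psi(P).$$
The sum of $\Psi^*(\hat P_M)$ and the tail estimate lies in $[0,1]$ and has mean $F(P)$. Use it as the success probability. □

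**Lemma 3** (A crude exact sampler). *If $\operatorname{diam}K\le D$ and $\tau>0$, then $\mathcal N(\theta,I/\tau)$ can be sampled with at most $CJ(1+\tau D^2)$ expected paths.*

*Proof.* This is a standard Poisson-product construction. First let $Y\in[0,1]$. Propose $z$ with density proportional to $e^{-\Delta^2/2}$, where $\Delta=\operatorname{dist}(z,[0,1])$. For independent $Y,Y'$,
$$X=\tfrac12\{(z-Y)(z-Y')-\Delta^2+\tfrac14\}\in[0,\Delta+1].$$
Draw a Poisson$(\Delta+1)$ number of copies of $X$, and accept with probability $\prod_i(1-X_i/(\Delta+1))$. Given $z$, acceptance has probability
$$e^{-\mathbb EX}=\exp\{-(z-\theta)^2/2+\Delta^2/2-1/8\}.$$
Repeating until acceptance gives $\mathcal N(\theta,1)$ at constant expected cost.

In general, treat each coordinate with fresh paths. Rescale to obtain variance $D^2$, average $\lceil\tau D^2\rceil$ copies, and add independent Gaussian noise to reach variance $1/\tau$. □

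The next lemma supplies exponential accuracy at the cost of the variance.

**Lemma 4** (A nearly Gaussian sampler). *Let $0\in K$ and $\operatorname{diam}K\le R$, with $R\ge1$. Let $0<\varepsilon\le1/9$ and $h\ge J\log(4/\varepsilon)+\log R$. Put $u=C_1h^{3/2}R/\sqrt\varepsilon$, where $C_1$ is a sufficiently large absolute constant. There is a sampler, allowed to decline, whose output sub-density $q_P$ satisfies the following for all $P$.*

*(i) $|q_P(z)-\varphi(z-\theta)|\le e^{-h}$ for all $z$, and $q_P(z)=0$ for $\|z\|>R+2\sqrt h$.*

*(ii) The expected cost is at most $(1+11\varepsilon)\|\Sigma_Y\|+Cu$.*

*(iii) For each $z$, the functional $P\mapsto q_P(z)$ has order $C(R^2+u)$.*

*Proof.* Note that $h>3J$.

**Step 1: pilot.** Let $a$ be the mean of $\lceil u\rceil$ paths. Let $\hat M$ be the average of $(Y-a)(Y-a)^\top$ over another $\lceil u\rceil$ paths, and let $M=\mathbb E[\hat M\mid a]$. By (7), the event
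$$E_1=\{\|\hat M-M\|\le\varepsilon\|M\|+u\}$$
fails with probability at most $2J\exp(-\varepsilon u^2/(4R^2))\le e^{-6h}$. Set
$$m=(1+9\varepsilon)\|\hat M\|+9u,\qquad\gamma=\max(\varepsilon,u/m)\le1/9.$$
On $E_1$ we have $m\ge(1+7\varepsilon)\|M\|+7u$, and hence $\|M\|/m\le1-3\gamma$.

Draw a Poisson$(m)$ number of new paths, and put $x_k=(Y_k-a)/m$. For every pilot outcome,
$$\|x_k\|\le R/m\le\gamma R/u\le(\gamma/h)^{3/2}/C_1. \tag{10}$$
Define
$$b=a+\sum_kx_k,\qquad A=I-\sum_kx_kx_k^\top,\qquad E_2=\{A\succeq\gamma I\}.$$
By (7) and (10), $\Pr(E_2^c\mid\text{pilot})\le e^{-6h}$ on $E_1$.

**Step 2: an unbiased signed density.** Let
$$U(z)=\prod_k(1-x_k\cdot\nabla)\,\varphi(z-a).$$
For $w\in\mathbb C^J$, with the bilinear dot product, its Laplace transform is
$$\mathcal L(w)=\int e^{w\cdot z}U(z)\,dz=e^{w\cdot a+w\cdot w/2}\prod_k(1+w\cdot x_k).$$
In particular $\int U=1$. For every real $\lambda$, Fourier inversion gives
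$$U(z)=(2\pi)^{-J}\int e^{-(\lambda+it)\cdot z}\mathcal L(\lambda+it)\,dt. \tag{11}$$
Condition on a pilot in $E_1$. The Poisson product formula gives
$$\mathbb E\mathcal L(it)=e^{it\cdot\theta-\|t\|^2/2},\qquad\mathbb E|\mathcal L(it)|^2=e^{-\|t\|^2+t^\top Mt/m}\le e^{-\gamma\|t\|^2}.$$
Fubini's theorem and Minkowski's inequality now yield, under the same conditioning,
$$\mathbb EU(z)=\varphi(z-\theta),\qquad(\mathbb EU(z)^2)^{1/2}\le(2\pi\gamma)^{-J/2}\le e^{h/2}. \tag{12}$$

**Step 3: positivity and tails.** Work on $E_2$, with an arbitrary pilot. Let $\|\lambda\|\le4\sqrt{h/\gamma}$, $w=\lambda+it$ and $t_*=5\sqrt{h/\gamma}$. For $\|t\|\le t_*$, expanding the logarithms and using (10) gives
$$\mathcal L(w)=\exp\big(w\cdot b+\tfrac12w^\top Aw+\zeta\big),\qquad|\zeta|\le\sum_k|w\cdot x_k|^3\le\|w\|^3\max_k\|x_k\|\le\tfrac1{10}. \tag{13}$$
Inequality (10) also gives $(1+\lambda\cdot x_k)^{-2}\le1+\gamma/2$. Therefore, for every $t$,
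$$\frac{|\mathcal L(\lambda+it)|}{\mathcal L(\lambda)}=e^{-\|t\|^2/2}\prod_k\Big(1+\frac{(t\cdot x_k)^2}{(1+\lambda\cdot x_k)^2}\Big)^{1/2}\le e^{-\gamma\|t\|^2/4}. \tag{14}$$

Write $y=A^{-1/2}(z-b)$. If $\|y\|\le4\sqrt h$, take $\lambda=A^{-1/2}y$ in (11). By (13), the integrand on $\|t\|\le t_*$ equals $e^{-\|y\|^2/2}e^{-t^\top At/2+\zeta}$. Elsewhere, by (14), its modulus is at most $2e^{-\|y\|^2/2}e^{-\gamma\|t\|^2/4}$. We have $\operatorname{Re}e^\zeta\ge0.8$, and
$$\int e^{-t^\top At/2}dt\ge(2\pi)^{J/2},\qquad\int_{\|t\|>t_*}e^{-\gamma\|t\|^2/4}dt\le e^{-25h/8}(8\pi/\gamma)^{J/2}\le e^{-2h}(2\pi)^{J/2}.$$
It follows that $U(z)>0$ whenever $\|y\|\le4\sqrt h$.

Taking $\lambda=0$ gives $|U(z)|\le(\pi\gamma)^{-J/2}\le e^{h/2}$ for all $z$. If $\|y\|>4\sqrt h$, take instead $\lambda=4\sqrt h\,A^{-1/2}y/\|y\|$. This gives
$$|U(z)|\le2e^{h/2}\exp(8h-4\sqrt h\|y\|)\le2e^{-7h}. \tag{15}$$
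In this region, $8h-4\sqrt h\|y\|\le-4h-\sum_i|y_i|$. Since $\det A\le1$, the integral of $|U|$ over the region is at most $2^{J+1}e^{-7h/2}\le e^{-2h}$.

**Step 4: the sampler.** By Step 3,
$$k(z)=\frac{U(z)}{1+e^{-2h}}\,\mathbf 1\{E_2,\ \|y\|\le4\sqrt h,\ \|z\|\le R+2\sqrt h\}$$
is nonnegative and has mass at most one. It depends only on the observed paths. Sample from $k$, and decline with the remaining probability. Then $q_P=\mathbb Ek$.

For $\|z\|\le R+2\sqrt h$, compare $\mathbb Ek(z)$ with (12). Failure of $E_1$, failure of $E_2$, truncation in $y$ and normalization contribute at most
$$e^{h/2-6h},\qquad e^{h/2-3h},\qquad2e^{-7h},\qquad e^{h/2-2h},$$
respectively. The second bound uses Cauchy–Schwarz. The total is below $e^{-h}$. For larger $\|z\|$, we have $k(z)=0$ and $\varphi(z-\theta)\le e^{-2h}$. This proves (i).

Next, $\mathbb E\|M\|\le\|\Sigma_Y\|+R^2/u$ and $\mathbb E\|\hat M\|\le(1+\varepsilon)\mathbb E\|M\|+u+R^2e^{-6h}$. Both $R^2/u$ and $R^2e^{-6h}$ are at most $u$. The expected cost is $2\lceil u\rceil+\mathbb Em$, which proves (ii).

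Finally, expand $q_P(z)$ according to the Poisson count $j$. The corresponding kernel uses $2\lceil u\rceil+j$ paths and is bounded by $e^{h/2}(2R^2+9u)^j/j!$. Summing proves (iii). □

**Lemma 5** (Bounded, efficient debiasing). *In the setting of Theorem 3, for each integer $b\ge2$ there is an unbiased estimator $X$ of $\theta$ with $\|X\|\le C$, expected cost at most $b+C$, and*
$$\|b\operatorname{Cov}(X)-V(P)\|\le Cb^{1-s/2}.$$

*Proof.* Let $\bar Y_k$ and $\hat C_k$ be the mean and unbiased sample covariance of $k$ paths. Set
$$T_k=G(\bar Y_k)-\frac1{2k}D^2G(\bar Y_k)[\hat C_k].$$
Given $2k$ paths, let $\Delta_k$ be $T_{2k}$ minus the average of $T_k$ over all subsets of size $k$.

Conditionally on the paths, the mean of a random subset has expectation $\bar Y_{2k}$ and covariance $\hat C_{2k}/(2k)$. Its fourth central moment is $O(k^{-2})$, because convex moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963). The sample covariance of the subset has expectation $\hat C_{2k}$. By Taylor's formula, the subset average of $T_k$ is therefore
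$$G(\bar Y_{2k})+\Big(\frac1{4k}-\frac1{2k}\Big)D^2G(\bar Y_{2k})[\hat C_{2k}]+O(k^{-s/2}).$$
Thus $\|\Delta_k\|\le Ck^{-s/2}$ for every sample.

Put $k_j=2^jb$ and $p_j=k_j^{-s/2}$ for $j\ge0$, so that $\sum_jp_j\le1$. Start from $T_b$. With probability $p_j$, add $\Delta_{k_j}/p_j$ computed from fresh paths, and with the remaining probability add nothing. Call the result $X$.

This estimator is bounded. It is unbiased because $\mathbb E\Delta_k=\mathbb ET_{2k}-\mathbb ET_k$ and $\mathbb ET_k\to\theta$. The correction has expected cost $2\sum_jk_j^{1-s/2}\le C$ and second moment $O(b^{-s/2})$. Finally,
$$T_b=\theta+DG(\mathbb EY)(\bar Y_b-\mathbb EY)+O_{L^2}(1/b),$$
so $b\operatorname{Cov}(T_b)=V(P)+O(b^{-1/2})$. Since $s\le3$, the claim follows. □

### B.2 Proof of Theorem 1

Compute $\hat V$ from $\lceil\sqrt n\rceil$ pilot paths, symmetrize it, clip its eigenvalues to $[1/B,B]$, and set $S=\hat V/n$. Condition on $S$, and multiply all parameters and estimates by $S^{-1/2}$.

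In these coordinates, $\|\theta\|\le R_n:=B^{3/2}\sqrt n$. The error of $\hat\theta=\hat\theta_n$ is asymptotically $\mathcal N(0,W)$, where $W=\hat V^{-1/2}V(P)\hat V^{-1/2}$. The $n$ main paths give a consistent estimate $\hat W$ of $W$. Both statements hold uniformly in $P$ and $S$. The target density is $f(z-\theta)$.

**Step 1: smoothing.** Fix $\eta\in(0,1/4)$. By Jensen's inequality and $\mathbb ET=1$,
$$f(x)=\mathbb E\varphi_T(x)\ge\varphi(x)\exp(\tfrac J2\mathbb E\log T).$$
Since $\mathbb E\log T\to0$ as $\nu\to\infty$, we can choose $\nu\ge1/\eta$ with $\varphi\le(1+\eta/2)f$.

Next choose $\sigma\le\eta$ and a Lipschitz probability density $\kappa$, supported in the ball of radius $\sigma$, such that
$$\kappa*\mathcal N(0,W')\le(1+\eta)f\qquad\text{whenever }\|W'-I\|\le2\sigma. \tag{16}$$
This is possible for small $\sigma$. The left side converges to $\varphi$ uniformly on compact sets and has uniformly Gaussian tails, whereas $f$ has polynomial tails.

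**Step 2: a check on large errors.** We adapt the median-of-means device, used at all scales as in Devroye et al. (2016). By uniform tightness, there are constants $a_0,b_0$ with the following property. For $k\le n/b_0$, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ main paths. Then each block estimate lies within $a_0\sqrt k$ of $\theta$ with probability at least $0.99$.

Let $A_k$ be the event that at least half of the blocks miss this ball. Then $\Pr(A_k)\le2^k(0.01)^{k/2}=5^{-k}$.

For a constant $k_0$, let $E$ be the observable event that:

- $\|\hat W-I\|\le\sigma$ and $\|\hat\theta\|\le2R_n$;
- for every integer $k\in[k_0,n/b_0]$, more than half of the $k$ block estimates lie within $2a_0\sqrt k$ of $\hat\theta$.

The second condition holds if $\|\hat\theta-\theta\|\le a_0\sqrt{k_0}$ and no $A_k$ with $k\ge k_0$ occurs. Choose $k_0$ large. After averaging over the pilot, we get $\Pr(E)\ge1-\eta-o(1)$, uniformly in $P$.

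On $E\setminus A_k$, the two majorities intersect, so $\|\hat\theta-\theta\|\le3a_0\sqrt k$. On $E$ we also have $\|\hat\theta-\theta\|\le3R_n=O(\sqrt n)$. Hence there are $c,x_0>0$ such that, for all large $n$ and all $P$ and $S$,
$$\Pr(E,\ \|\hat\theta-\theta\|>x\mid S)\le e^{-cx^2}\qquad(x\ge x_0). \tag{17}$$

**Step 3: pointwise domination.** Put $g_P(z)=\mathbb E[\mathbf 1_E\,\kappa(z-\hat\theta)\mid S]$. By (17), $g_P(z)\le f(z-\theta)$ outside a ball of fixed radius around $\theta$.

Inside that ball, $f(z-\theta)$ is bounded below. If $\|W-I\|\le2\sigma$, then Assumption 1 and (16) give $g_P(z)\le(1+\eta)f(z-\theta)+o(1)$. Otherwise the covariance check passes with probability $o(1)$, so $g_P(z)=o(1)$. Thus, for large $n$,
$$g_P(z)\le(1+2\eta)f(z-\theta)\qquad\text{for all }z,\ P\text{ and }S.$$

On $E$, the cheap sampler returns $\hat\theta$ plus independent noise with density $\kappa$, with probability $1-3\eta$. In all other cases it declines. Its residual $\rho_P=f(\cdot-\theta)-(1-3\eta)g_P$ satisfies
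$$\eta f(z-\theta)\le\rho_P(z)\le f(z-\theta).$$

**Step 4: correction.** Since $\log f$ is Lipschitz, there is a $B_n$ with $B_n^{-1}\le f(z-\theta)/f(z)\le B_n$ for all $z$ and all $\|\theta\|\le R_n$. Run Algorithm 1 with proposal $f$ and $\beta=2B_n$.

The acceptance probability $\rho_P(z)/(2B_nf(z))$ lies in $[\eta/(2B_n^2),1/2]$. It is a Lipschitz function of $\theta$ minus the expectation of a bounded statistic, so Lemma 1 supplies the coin. The Lipschitz constant and the bound are uniform in $z$ and $S$. The sample sizes in Lemma 1 can therefore be chosen independently of $z$ and $S$, which makes the algorithm measurable.

Given $S$, the output has density $f(z-\theta)$, which is (1). The correction is entered with probability at most $4\eta+o(1)$. When it is not entered, $\|Z-\hat\theta\|\le\sigma$ in the whitened coordinates.

Now let $\eta=\eta_n\to0$ slowly enough that Step 3 applies and the $o(1)$ terms still vanish. For the finitely many remaining $n$, take $\nu=3$ and a cheap sampler that always declines. This proves (a)–(c). □

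### B.3 Proof of Theorem 2

Whiten and translate so that $\Sigma=I$ and $0\in K$. It suffices to treat $\varepsilon\le1/9$ and obtain a leading factor $1+C\varepsilon$, since $\varepsilon$ can then be rescaled. For a large absolute constant $C_0$, put
$$\Lambda=\frac{2(J+\nu)D}{\varepsilon},\qquad h=C_0\ell,\qquad\eta=e^{-h/2},\qquad t_0=\frac1{4hD^2},\qquad\mathcal I=[D^{-2},D^2].$$

**Step 1: a two-component mixture.** Fix $\tau\in\mathcal I$ and $\tau'\in[t_0,2t_0]$. We first sample exactly from
$$p_P(z)=(1-\eta)\varphi_\tau(z-\theta)+\eta\,\varphi_{\tau'}(z-\theta). \tag{18}$$
Apply Lemma 4 to $\sqrt\tau\,Y$ with $R=\sqrt\tau D$, and scale the output back. The resulting sub-density $q_P$ is within $\tau^{J/2}e^{-h}$ of $\varphi_\tau(z-\theta)$. It vanishes when $\|z-\theta\|>4\sqrt hD$.

Inside that radius, $\varphi_{\tau'}(z-\theta)\ge e^{-4}(t_0/2\pi)^{J/2}$. Outside it, $\tau'\le\tau/2$ gives $\varphi_\tau/\varphi_{\tau'}\le(\tau/t_0)^{J/2}e^{-4h}$. Hence, for all $z$ and $P$,
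$$\frac{|\varphi_\tau(z-\theta)-q_P(z)|}{\varphi_{\tau'}(z-\theta)}\le e^4(8\pi hD^4)^{J/2}e^{-h}\le\frac\eta2. \tag{19}$$
The last inequality holds for large $C_0$, because the logarithm of the prefactor is at most $\ell(C+\log C_0)$.

As the cheap sampler, run this procedure and retain its output with probability $1-\eta$. The residual is $2\eta\,\varphi_{\tau'}(z-\theta)F_z(P)$, where by (19)
$$F_z(P)=\frac12+\frac{(1-\eta)\{\varphi_\tau(z-\theta)-q_P(z)\}}{2\eta\,\varphi_{\tau'}(z-\theta)}\in\Big[\frac14,\frac34\Big].$$
Run Algorithm 1 with $\beta=2\eta$, using Lemma 3 to draw proposals from $\varphi_{\tau'}(\cdot-\theta)$.

By Lemma 4(iii) and (8), $F_z$ has order at most $(h\Lambda)^C(1+\|z\|^2)$. The essential point is that division by $\eta$ adds only $\log(1/\eta)$ to the order. The proposal has eighth moment at most $(h\Lambda)^C$. By Lemmas 2 and 3, each round thus costs at most $(h\Lambda)^C$ in expectation. By (3), the whole correction costs at most $2\eta(h\Lambda)^C\le1$ for large $C_0$.

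We can therefore sample (18) at expected cost at most
$$(1+11\varepsilon)\tau v(P)+Ch^{3/2}\sqrt\tau D/\sqrt\varepsilon. \tag{20}$$

**Step 2: assembling the Student law.** Let $\Pi$ be the law of $T$. Its density is $c_\nu t^{\nu/2-1}e^{-\nu t/2}$, with $c_\nu\ge1/3$ for $\nu\ge1$. For large $C_0$,
$$\Pi[t_0,2t_0]\ge\tfrac{\log2}3\,t_0^{\nu/2}e^{-\nu t_0}\ge e^{-\ell(C+\log C_0)}\ge2\eta.$$
Let $\Pi_0$ be $\Pi$ conditioned on this interval, which is disjoint from $\mathcal I$. Then
$$\Pi=\frac1{1-\eta}\int_{\mathcal I}\big[(1-\eta)\delta_\tau+\eta\Pi_0\big]\,\Pi(d\tau)+\Pi_{\rm rest},\qquad0\le\Pi_{\rm rest}\le\Pi|_{\mathcal I^c}.$$
Choose a component of this decomposition at random. Use Step 1 for the first component and Lemma 3 for the second. The output density is $\int\varphi_\tau(z-\theta)\Pi(d\tau)=f(z-\theta)$.

The second component costs at most
$$CJ\,\mathbb E[(1+TD^2)\mathbf 1\{T\notin\mathcal I\}]\le CJ(2+\mathbb ET^2)\le CJ.$$
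For the first, integrate (20) using $\mathbb ET=1$, $\mathbb E\sqrt T\le1$ and $\eta\le\varepsilon$. This proves (5).

**Step 3: lower bounds.** We may assume $\mathbb E_PN<\infty$. Wald's identity and data processing bound the Kullback–Leibler divergence between the output laws under $P$ and $Q$ by $\mathbb E_PN\cdot\mathrm{KL}(P\|Q)$.

Let $e$ be a leading unit eigenvector of $\Sigma_Y$, and take $dQ=(1+t\,e\cdot(y-\theta))\,dP$ for small $t$. The mean moves by $tv(P)e$, and $\mathrm{KL}(P\|Q)=t^2v(P)/2+o(t^2)$. The location Fisher information of $t_\nu$ is $\frac{\nu+J}{\nu+J+2}I$. Letting $t\to0$ gives the first bound in (6).

For $y\in K$, let $P_t=(1-t)P+t\delta_y$. Couple the two runs by replacing each path independently by $y$ with probability $t$. They agree unless one of the first $N$ paths of the $P$-run is replaced. Hence every output event $A$ satisfies
$$|\Pr\nolimits_P(A)-\Pr\nolimits_{P_t}(A)|\le t\,\mathbb E_PN. \tag{21}$$
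For $y\ne\theta(P)$, take $A=\{(y-\theta(P))\cdot(Z-\theta(P))\le0\}$. The univariate Student density at zero is at least $1/\pi$. Letting $t\to0$ gives $\mathbb E_PN\ge\|y-\theta\|/\pi$. The supremum over $y\in K$ is at least $D_0/(2\pi)$. □

### B.4 Proof of Theorem 3

Set $\varepsilon=1/\log n$, $\nu=\lceil\log n\rceil$ and $b=\lceil n^{1/8}\rceil$. The plug-in estimate $\hat V\succeq0$ from $\lceil\sqrt n\rceil$ pilot paths satisfies $\mathbb E\|\hat V-V\|\le Cn^{-1/4}$. Put $S=(\hat V+\varepsilon I)/n$.

Conditionally on $S$, apply Theorem 2 with $\Sigma=S$ to independent copies of the estimator $X$ from Lemma 5. These have mean $\theta$ and lie in a known ball, so the output satisfies (1). The parameters in (5) obey
$$D\le C\sqrt{n/\varepsilon},\qquad v\le\frac nb\Big(1+\frac{\|\hat V-V\|+Cb^{1-s/2}}{\varepsilon}\Big).$$
Each copy of $X$ costs at most $b+C$ paths on average. The total expected cost is therefore at most
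$$\lceil\sqrt n\rceil+(b+C)\Big\{(1+o(1))\frac nb+C\sqrt n(\log n)^C\Big\}=(1+o(1))n.$$
Finally, $\mathbb E\|nS-V\|\to0$ and $n\operatorname{Cov}(Z)=\frac\nu{\nu-2}\mathbb E[nS]$. All bounds are uniform in $P$. □

### B.5 Proof of Proposition 1

**(a)** Suppose that such algorithms exist. Let $P$ and $Q$ be Bernoulli with means $1/4$ and $1/2$. For small $a>0$, the event
$$A_n=\{N_n\le(1+a)n,\ Z_n\le\tfrac14+a,\ nS_n\le\tfrac3{16}+a\}$$
has $P$-probability tending to one. It depends only on the first $\lfloor(1+a)n\rfloor$ paths and the internal randomness.

The law of large numbers for the log-likelihood ratio gives a lower bound on its $Q$-probability, and exact Gaussianity gives an upper bound:
$$e^{-(1+a)n\,\mathrm{KL}(P\|Q)-o(n)}\le Q(A_n)\le\exp\Big(-\frac{n(1/4-a)^2}{2(3/16+a)}\Big).$$
Letting $n\to\infty$ and then $a\to0$ gives $\mathrm{KL}(P\|Q)\ge1/6$. However, $\mathrm{KL}(P\|Q)<0.131$.

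**(b)** Let $\chi(x)=\mathbb Ee^{-x^2/(2T)}>0$ be the univariate Student characteristic function. By (1), for real $\lambda$ and $M>0$,
$$\mathbb E_p\Big[\mathbf 1\{S\le M\}\frac{e^{i\lambda Z}}{\chi(\lambda\sqrt S)}\Big]=e^{i\lambda\theta(p)}\Pr\nolimits_p(S\le M). \tag{22}$$
The statistic on the left is bounded. If $N$ is bounded, then both its expectation and $\Pr_p(S\le M)$ are polynomials in $p$. For large $M$, the latter is not identically zero. Then $e^{ip}$ would be a rational function on an interval, which is false.

**(c)** Suppose that $\mathbb E_PN<\infty$. Choose $M$ with $\Pr_P(\|S\|\le M^2)\ge3/4$, and fix any $y\in\mathbb R^J$ other than $\theta(P)$. For small $t$, the law $P_t=(1-t)P+t\delta_y$ belongs to $\mathcal P_3$, and (21) gives $\Pr_{P_t}(\|S\|\le M^2)\ge1/2$.

The half-space event used after (21) has probability $1/2$ under $P$. Under $P_t$, by (1), it has probability at most
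$$\frac12-\frac{t\|y-\theta\|}{2\pi M}+o(t).$$
Thus $\mathbb E_PN\ge\|y-\theta\|/(2\pi M)$ for arbitrarily distant $y$, a contradiction.

**(d)** Let $X$ be an output statistic with $|X|\le1$, and put $H_k(p)=\mathbb E_p[X\mathbf 1\{N\le k\}]$. Write $u_i=(Y_i-p)/(p(1-p))$. Differentiating the stopped likelihood twice gives
$$|H_k''(p)|\le\mathbb E_p\Big|\Big(\sum_{i\le N\wedge k}u_i\Big)^2-\sum_{i\le N\wedge k}u_i^2\Big|\le\frac{2\,\mathbb E_pN}{p(1-p)},$$
by Wald's identities. The pointwise limit $\mathbb E_pX$ therefore has a locally Lipschitz derivative.

Fix $p_0\in(0,1)$. Choose $M$ with $\Pr_{p_0}(S\le M)>0$, and $\lambda>0$ with $\lambda\sup|G|<1$. By (22), $e^{i\lambda G(p)}$ is a ratio of two functions with Lipschitz derivatives near $p_0$, and the denominator does not vanish there. Taking the principal logarithm proves the claim. □

### B.6 Proof of Corollary 1

This is the scale-mixture argument of Strawderman (1974), with an explicit bound. Condition on $(S,\tilde\theta)$ and whiten. The observation becomes $z=\mu+\xi/\sqrt T$, where $\|\mu\|^2=L_S(\tilde\theta,\theta)$.

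Given $T$, the observation is spherical Gaussian. In that setting, replacing a radial shrinkage factor by its positive part cannot increase quadratic risk (Baranchik, 1970). By Stein's identity, the untruncated rule has conditional excess risk
$$(J-2)^2(T-2)\,g(T),\qquad g(t)=\mathbb E\|\xi+\sqrt t\,\mu\|^{-2}.$$
The function $g$ is bounded and nonincreasing, since noncentral chi-squared laws increase stochastically with their noncentrality. Hence $\mathbb E[Tg(T)]\le\mathbb ET\,\mathbb Eg(T)=\mathbb Eg(T)$, and the excess risk is at most $-(J-2)^2\,\mathbb Eg(T)$. Jensen's inequality gives $\mathbb Eg(T)\ge1/(J+\|\mu\|^2)$. □
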